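# Agnostic Policy Learning for Bandit Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning for $n$ independent bandit processes (rested arms) against an arbitrary finite class $\Pi$ of policies. The arms may be non-Markovian and take values in general state spaces, and no realizability or monotonicity is assumed. For returns in $[0,1]$, we prove a regret bound $\widetilde O(n\sqrt{K\log|\Pi|})$ over $K$ episodes, in which the horizon enters only through logarithms. The dependence on $K$ and $\log|\Pi|$ is optimal up to logarithms, and the dependence on $n$ is within a factor $\sqrt n$ of optimal. The main tool is an estimator for the mean of a censored process whose censoring law is known only through $M$ samples. These samples contribute an error of order $1/M$ instead of $1/\sqrt M$. We apply the result to finite-horizon and discounted bandits. We also show that independence is essential: with dependent discounted arms, learning to a small constant accuracy takes $\exp(\Theta(\sqrt n))$ episodes in the worst case.

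## 1. Introduction

Agnostic policy learning asks a learner to compete with the best member of a given class $\Pi$, without assuming that any model, value function or optimal policy belongs to a known family. For contextual bandits with $n$ actions, regret $\widetilde O(\sqrt{nK\log|\Pi|})$ is attainable in $K$ rounds [4, 6]. For sequential problems of horizon $H$, importance sampling costs a factor $n^H$ [13], and an exponential cost is unavoidable in general [15]. In [20], the authors obtained bounds for low-rank dynamics that are exponential in the rank. In [12], tractability was studied through restrictions on the policy class. It is therefore natural to ask which sequential environments admit $\sqrt K$ regret, with polynomial constants, for *every* policy class.

A basic candidate is a family of independent bandit processes [9], in which each action advances one process and leaves the others frozen. This structure underlies the Gittins bandit, Pandora's box, stochastic probing and their multi-stage versions [11]. In [8], regret $\widetilde O(S\sqrt{nK})$ was proved for discounted Markov arms with $S$ states. In [1], the authors proved $\widetilde O(n\sqrt K)$ regret for problems in which each arm is one real random variable and the objective is monotone. This was improved to $\widetilde O(\sqrt{nK})$ for Pandora's box and prophet inequalities in [16]. Contextual versions were treated under realizability assumptions in [3, 16]. Learning from uncensored samples of product distributions was studied in [10].

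Each of these regret bounds needs a small state space, monotonicity or realizability. Without such assumptions, the standard methods give regret $\sqrt{|\Pi|K}$ by treating policies as arms, $\sqrt{n^HK\log|\Pi|}$ by importance sampling, or $(n\log|\Pi|)^{1/3}K^{2/3}$ by sampling each arm separately and then committing. As far as we know, it has remained open whether $\sqrt K$ regret is possible with polynomial dependence on $n$, $H$ and $\log|\Pi|$. Theorem 4.4 shows that it is. The result is statistical: the algorithm enumerates $\Pi$, and a factor $\sqrt n$ separates our upper and lower bounds.

The obstacle is censoring. A good policy reveals only a prefix of each arm, and the chance of seeing a given prefix depends on the unknown laws of the other arms. On a rich state space, a censored mean cannot be estimated uniformly well without information about these probabilities [18]. Regret of order $\sqrt K$ allows only about $M=\sqrt K$ uncensored samples, and plugging in the resulting probabilities leaves an error of order $M^{-1/2}$. We reduce it to $M^{-1}$ with a learned, non-anticipating control variate.

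Section 2 gives the model and Section 3 constructs the estimator. Section 4 treats censored means, policy values and regret, in that order. Section 5 contains the applications and a lower bound, Section 6 considers dependent arms, and Section 7 summarizes the algorithm.

## 2. Assumptions

Let $\mathcal X$ be a standard Borel space, and let $n\ge2$ and $H\ge1$. In each episode, arm $i$ carries a fresh path $\xi_i=(\xi_{i,0},\dots,\xi_{i,H})\in\mathcal X^{H+1}$. The symbols $\xi_{i,0}$ are visible at the start, and the $t$-th pull of arm $i$ reveals $\xi_{i,t}$. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Definition 2.1 (Policies and regret).** A *policy* is a measurable rule that, given the transcript so far, pulls an arm or stops. The application determines which policies are *admissible*. The return $R^\pi(\xi)\in[0,1]$ is a known measurable function of the transcript. Unknown rewards are included by storing them in the symbols. We set $V(\pi)=\mathbb E R^\pi(\xi)$.

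In episode $k$, the learner plays an admissible policy $\pi_k$ and observes only its transcript. For a finite class $\Pi$ of admissible policies,
$$
\operatorname{Reg}(K)=K\max_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{k=1}^K V(\pi_k).
$$

**Assumption 2.2.** The episodes are independent, and $\xi=(\xi_1,\dots,\xi_n)$ has an unknown product law $P=P_1\otimes\dots\otimes P_n$.

**Assumption 2.3.** For each $i$, there is an admissible *probing policy* whose transcript determines $\xi_i$.

The laws $P_i$ are arbitrary. A probing policy typically pulls arm $i$ throughout the episode. It need not belong to $\Pi$, and it may have return zero. One probing episode per arm produces a *full sample*, that is, a draw from $P$.

**Remark 2.4.** Fix an arm $i$. Write $x$ for its path, $z$ for the other paths, and $T^\pi(x,z)$ for the number of times $\pi$ pulls arm $i$. Changing $x$ after index $T^\pi(x,z)$ does not change the transcript. Hence $T^\pi(\cdot,z)$ is a stopping time. In particular, for fixed $z$, the indicator $\mathbf 1\{T^\pi\ge t\}$ depends only on $x_{<t}$, and $R^\pi\mathbf 1\{T^\pi=t\}$ depends only on $x_{\le t}$. We call a function of $x$ *known at* a stopping time $\tau$ if it depends only on $x_{\le\tau(x)}$.

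Besides the scalar Chernoff and Hoeffding bounds, we use three standard results.

**Lemma 2.5 (Hoeffding decomposition; see [7]).** A square-integrable function $f$ of independent variables $Y_1,\dots,Y_r$ has an orthogonal decomposition $f=\sum_{S\subseteq[r]}f_S$. Here $f_S$ depends only on $(Y_j)_{j\in S}$ and integrates to zero in each of these variables. Let $\widetilde P$ be the product of the empirical measures of independent samples of size $M$ from the $Y_j$. Then the variables $\widetilde Pf_S$ are orthogonal, and
$$\mathbb E(\widetilde Pf_S)^2=M^{-|S|}\,\mathbb Ef_S^2 .$$

**Lemma 2.6 ([17]).** If $Y$ is a function of $N$ independent variables, and changing any one of them changes $Y$ by at most $c$, then $\mathbb P(Y>\mathbb EY+a)\le\exp(-2a^2/(Nc^2))$ for $a>0$.

**Lemma 2.7 (from [21, Lemmas 3.4 and 4.3]).** For symmetric $d\times d$ matrices $B_b$ and independent uniform signs $\sigma_b$,
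$$\mathbb E\operatorname{tr}\exp\Big(\sum_b\sigma_bB_b-\tfrac12\sum_bB_b^2\Big)\le d.$$

## 3. Estimator Architecture

Let $L=\lceil\log_2(H+1)\rceil+1$ and $\mathbb T=\{0,\dots,2^{L-1}-1\}$. The dyadic subintervals of $\mathbb T$ form $L$ levels, from the singletons to $\mathbb T$ itself. For $q\in\mathbb R^{\mathbb T}$, put $q(I)=\sum_{t\in I}q_t$ and define
$$
\|q\|^2=\sum_{I\text{ dyadic}}q(I)^2,\qquad (Aq)_t=\sum_{I\text{ dyadic},\ I\ni t}q(I\cap[0,t]).
$$
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|r\|_*=\sup_{\|q\|\le1}\langle q,r\rangle$. The matrix $A$ is lower triangular, so $(Aq)_t$ uses no future coordinates. The next lemma shows that $A$ is nevertheless well conditioned in this norm.

**Lemma 3.1.** For $q,q'\in\mathbb R^{\mathbb T}$ and $t\in\mathbb T$:

1. $\|q\|\le\sqrt L\sum_s|q_s|$, $\ |q(\mathbb T)|\le\|q\|$, and $|q([0,t])|\le\sqrt L\,\|q\|$;
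2. $\langle q,Aq\rangle\ge\frac12\|q\|^2$;
3. $|\langle q',Aq\rangle|\le2L\|q'\|\|q\|$.

*Proof.* Each level partitions $\mathbb T$, and each prefix is a disjoint union of at most $L$ dyadic intervals. This gives (1). Next,
$$\langle q',Aq\rangle=\sum_I\ \sum_{s,t\in I,\ s\le t}q'_tq_s .$$
For $q'=q$, the inner sum equals $\frac12q(I)^2+\frac12\sum_{t\in I}q_t^2$, which gives (2).

Every pair $s<t$ is separated by the left and right halves $I_-,I_+$ of exactly one dyadic interval $I$. If $\nu(I)\le L$ counts the dyadic intervals containing $I$, then
$$\langle q',Aq\rangle=L\sum_tq'_tq_t+\sum_{|I|\ge2}\nu(I)\,q'(I_+)\,q(I_-).$$
Cauchy–Schwarz bounds each of the two terms by $L\|q'\|\|q\|$. ∎

Fix an arm $i$ and a policy, and let $T(x,z)$ be its number of pulls of that arm. Let $X\sim P_i$ and $Z\sim P_{-i}=\bigotimes_{j\ne i}P_j$ be independent. Let $\widehat Q$ be a fixed probability measure that approximates $P_{-i}$. Define
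$$
p_t(x)=\mathbb P(T(x,Z)=t),\qquad s_t(x)=\mathbb P(T(x,Z)\ge t),
$$
and define $\hat p_t,\hat s_t$ in the same way under $\widehat Q$. For $u\in(0,1]$, set
$$
\tau(x)=\max\{t:\hat s_t(x)\ge u\}.\tag{3.1}
$$
This is a stopping time, because $\hat s_0=1$ and $\hat s_t$ is nonincreasing in $t$ and depends only on $x_{<t}$.

Given a function $g$ known at $\tau$, we want to estimate $\mathbb Eg(X)$ from paths censored at $T$. The estimator has two components.

- **Weights.** Set
$$w_t(x,z)=\frac{\mathbf 1\{T(x,z)\ge t\wedge\tau\}}{\hat s_{t\wedge\tau}(x)},\qquad q_t(x,z)=w_{t+1}(x,z)-w_t(x,z).$$
The sequence $w$ starts at $1$, increases to at most $1/u$, and possibly drops to $0$. Therefore
$$\|q(x,z)\|\le\kappa:=2\sqrt L/u.\tag{3.2}$$

- **Control variate.** Given stored samples $z^1,\dots,z^M$ and coefficients $\alpha\in\mathbb R^M$, set
$$\Phi(x)\alpha=\frac1{\sqrt M}\sum_{b=1}^M\alpha_b\,q(x,z^b),\qquad\phi^\alpha(x)=A\Phi(x)\alpha .$$
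By (3.2) and Cauchy–Schwarz, $\|\Phi(x)\alpha\|\le\kappa|\alpha|$.

The estimator and its deviation from $g$ are
$$
F^\alpha(x,z)=w_\tau(x,z)g(x)-\langle q(x,z),\phi^\alpha(x)\rangle,\qquad D^\alpha(x,z)=F^\alpha(x,z)-g(x).
$$
Since $\sum_tq_t=w_\tau-1$, we have
$$
D^\alpha(x,z)=\langle q(x,z),r^\alpha(x)\rangle,\qquad r^\alpha(x):=g(x)\mathbf 1-A\Phi(x)\alpha.\tag{3.3}
$$

The value $F^\alpha$ can be computed from $T$ and $x_{\le T}$. Indeed, $w_\tau g$ vanishes unless $\tau\le T$, and $q_t$ vanishes for $t>T$. For $t\le T$, the number $q_t(x,z)$ is determined by $T$ and $x_{\le t}$. Finally, $\phi^\alpha_t(x)$ is determined by $x_{\le t}$, by Remark 2.4 and the triangularity of $A$.

The form of $F^\alpha$ is that of augmented inverse probability weighting [19]. Making a residual orthogonal to a family of weight functions is also the idea behind [14]. Here the family is generated by sampled censoring rules, and the fitted process must not anticipate the path. The following covariance bound passes from the stored rules to a new one.

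**Lemma 3.2.** Let $k,k_1,\dots,k_M$ be i.i.d. elements of a separable Hilbert space $\mathcal H$, of norm at most $\kappa$. There is a function $\Delta\ge0$ of $k_1,\dots,k_M$ with $\mathbb E\Delta\le4\kappa^2\log(2M+1)/M$ such that
$$
\mathbb E_k\langle k,v\rangle_{\mathcal H}^2\le\frac3M\sum_{b=1}^M\langle k_b,v\rangle_{\mathcal H}^2+\Delta\|v\|_{\mathcal H}^2\qquad\text{for all }v\in\mathcal H.
$$

*Proof.* By scaling, take $\kappa=1$. The function $\lambda(B)=\sup_{\|v\|_{\mathcal H}\le1}\langle v,Bv\rangle_{\mathcal H}$ is nonnegative, convex and monotone. Put $U_b=k_b\otimes k_b$ and $\Delta=\lambda(\mathbb EU_1-\frac3M\sum_bU_b)$.

Let $U'_b$ be independent copies and $B_b=(U'_b-U_b)/2$. Jensen's inequality and random swaps of $U_b$ with $U_b'$ give
$$
M\,\mathbb E\Delta\le\mathbb E\lambda\Big(\sum_b(U'_b-3U_b)\Big)=\mathbb E\lambda\Big(\sum_b(4\sigma_bB_b-U_b-U'_b)\Big).
$$
We have $2B_b^2\preceq U_b^2+U_b'^2\preceq U_b+U'_b$. The right side is therefore at most $4\mathbb E\lambda(W)$, where $W=\sum_b\sigma_bB_b-\frac12\sum_bB_b^2$. Given the vectors, $W$ acts on a space of dimension at most $2M$. Lemma 2.7 gives $\mathbb Ee^{\lambda(W)}\le1+2M$, and Jensen's inequality completes the proof. ∎

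## 4. Regret Scaling of Agnostic Learning

### 4.1 Censored Mean Estimation

We first choose $\alpha$ so that both one-variable averages of $D^\alpha$ are small. This is what produces the error $1/M$ in Theorem 4.2.

Take independent training samples $z^1,\dots,z^M\sim P_{-i}$ and $x^1,\dots,x^M\sim P_i$. Starting from $\alpha^1=0$, set
$$
\alpha^{k+1}=\alpha^k+\eta\,h(x^k,\alpha^k),\qquad h(x,\alpha)=\Phi(x)^\top r^\alpha(x),\qquad\eta=\frac1{32L^2\kappa^2}.\tag{4.1}
$$
Let $\bar\alpha=\frac1M\sum_{k=1}^M\alpha^k$, and write $F,D,r$ for $F^{\bar\alpha},D^{\bar\alpha},r^{\bar\alpha}$. This is averaged stochastic approximation with a constant step, as in [5], applied to a nonsymmetric system.

**Theorem 4.1.** Let $M\ge4$ and $u\in[1/M,1]$. Let $g$ be known at $\tau$, with $|g|\le M$, and put $G=\mathbb Eg(X)^2$. Suppose that
$$\mathbb P\big(\|\hat p(X)-p(X)\|^2>6L/M\big)\le M^{-6}.$$
Then, with the outer expectations also taken over the training samples,
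$$
\mathbb E\big[F^2+D^2\big]\le CL^3\,G/u^2,\tag{4.2}
$$
$$
\mathbb E\big[(\mathbb E_XD)^2+(\mathbb E_ZD)^2\big]\le\frac{CL^5\log M}{M}\Big(1+\frac G{u^2}\Big).\tag{4.3}
$$

*Proof.* **Step 1 (size of the residual).** Condition on $z^1,\dots,z^M$. Put $g_k=g(x^k)$, $y_k=\|\Phi(x^k)\alpha^k\|$ and $h_k=h(x^k,\alpha^k)$. Lemma 3.1 gives
$$
\langle\alpha^k,h_k\rangle\le|g_k|y_k-\tfrac12y_k^2\le g_k^2-\tfrac14y_k^2,
$$
$$
\kappa^{-2}|h_k|^2\le\|r^{\alpha^k}(x^k)\|_*^2\le2g_k^2+8L^2y_k^2 .
$$
By the choice of $\eta$, it follows that $|\alpha^{k+1}|^2-|\alpha^k|^2\le3\eta g_k^2-\eta y_k^2/4$. Thus, for every $j\le M$,
$$
|\alpha^{j+1}|^2+\frac\eta4\sum_{k\le j}y_k^2\le3\eta\sum_{k\le j}g_k^2.\tag{4.4}
$$
In particular, $\frac1M\sum_k\mathbb Ey_k^2\le12G$. The map $\alpha\mapsto r^\alpha$ is affine, and $x^k$ is independent of $\alpha^k$. By convexity,
$$
\mathbb E\|r(X)\|_*^2\le\frac1M\sum_k\mathbb E\|r^{\alpha^k}(x^k)\|_*^2\le98L^2G.\tag{4.5}
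$$
Together with (3.2), (3.3) and $F=g+D$, this proves (4.2).

Since $|g|\le M$, (4.4) also gives $|\bar\alpha|^2\le3\eta M^3$. Hence, for every $x$,
$$
\|r(x)\|_*\le M+2L\kappa|\bar\alpha|\le2M^{3/2}.\tag{4.6}
$$

**Step 2 (average over $X$).** Keep the same conditioning. The function $\bar h(\alpha)=\mathbb E_Xh(X,\alpha)$ is affine, so
$$
\bar h(\bar\alpha)=\frac{\alpha^{M+1}}{\eta M}-\frac1M\sum_k\big(h_k-\bar h(\alpha^k)\big).
$$
The summands are martingale differences. The $b$-th coordinate of $h(x,\alpha)$ is $M^{-1/2}D^\alpha(x,z^b)$. Using (4.4) and (4.5), we get
$$
\mathbb E\,\frac1M\sum_b\big(\mathbb E_XD(X,z^b)\big)^2=\mathbb E|\bar h(\bar\alpha)|^2\le\frac{6G}{\eta M}+\frac{196\kappa^2L^2G}{M}=\frac{388\kappa^2L^2G}{M}.\tag{4.7}
$$

Apply Lemma 3.2 to the vectors $q(\cdot,z^b)$ in $\mathcal H=L^2(P_i;(\mathbb R^{\mathbb T},\|\cdot\|))$. The functional $k\mapsto\mathbb E_X\langle k(X),r(X)\rangle$ has squared norm at most $\mathbb E_X\|r(X)\|_*^2$. Therefore
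$$
\mathbb E_Z(\mathbb E_XD)^2\le\frac3M\sum_b\big(\mathbb E_XD(X,z^b)\big)^2+\Delta\,\mathbb E_X\|r(X)\|_*^2 .
$$
The variable $\Delta$ depends only on the $z^b$, while (4.5) and (4.7) hold conditionally on them. We conclude that
$$\mathbb E(\mathbb E_XD)^2\le \frac{CL^3G\log M}{u^2M}.$$

**Step 3 (average over $Z$).** Fix $x$. Put $\bar q=\mathbb E_Zq(x,Z)$, $\rho=\|\hat p-p\|$ and
$$e_t=s_t-\hat s_t=\sum_{t'<t}(\hat p-p)_{t'}.$$
Then $|e_t|\le\sqrt L\rho$ and $\mathbb E_Zw_t=1+e_{t\wedge\tau}/\hat s_{t\wedge\tau}$. For a dyadic interval $I=[a,b)$, let $a'=a\wedge\tau$ and $b'=b\wedge\tau$. We have
$$
\bar q(I)=\frac{e_{b'}-e_{a'}}{\hat s_{b'}}+e_{a'}\Big(\frac1{\hat s_{b'}}-\frac1{\hat s_{a'}}\Big).
$$

The difference $e_{b'}-e_{a'}$ equals $(\hat p-p)(I)$ if $b\le\tau$, and it vanishes if $a\ge\tau$. At most $L$ intervals remain, and for each of them it is at most $2\sqrt L\rho$ in absolute value. The squares of the first terms therefore sum to at most $5L^2\rho^2/u^2$.

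On each level, the increments of $1/\hat s_{t\wedge\tau}$ are nonnegative and sum to at most $1/u$. The squares of the second terms therefore sum to at most $L^2\rho^2/u^2$. Hence
$$\|\bar q\|^2\le12L^2\rho^2/u^2 .$$

Now $|\mathbb E_ZD(x,Z)|\le\|\bar q\|\,\|r(x)\|_*$. By (4.5), the paths with $\rho^2\le6L/M$ contribute at most $CL^5G/(u^2M)$ to $\mathbb E(\mathbb E_ZD)^2$. By (3.2) and (4.6), the other paths contribute at most $4\kappa^2M^3\cdot M^{-6}\le16L/M$. This proves (4.3). ∎

### 4.2 Value Estimation

We next evaluate all policies in a subclass $\Pi'$, while spending most episodes on members of $\Pi'$.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let Assumptions 2.2 and 2.3 hold, let $\emptyset\ne\Pi'\subseteq\Pi$, let $M\ge4$ be a power of two, and let $\delta\in(0,1)$. Let $J\ge C_0\log(nHM|\Pi|/\delta)$ be an integer.

There is a procedure that uses $7nMJ$ probing episodes and between $JM^2$ and $J(M^2+nM)$ episodes of policies in $\Pi'$. With probability at least $1-\delta$, it returns estimates satisfying
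$$
\max_{\pi\in\Pi'}|\widehat V(\pi)-V(\pi)|\le\varepsilon_M:=\frac{C_0\,nL^{5/2}\log^2M}{M}.
$$

*Proof.* **Step 1 (approximate censoring probabilities).** Draw $MJ$ full samples. For each arm $i$, let $\widehat Q$ be the empirical law of their coordinates other than $i$. This defines $\hat p^\pi$ and $\hat s^\pi$ for each $\pi\in\Pi'$. We suppress $i$ when it is fixed.

Call a path $x$ *regular* if, for all $\pi\in\Pi'$ and all $t$,
$$
\|\hat p^\pi(x)-p^\pi(x)\|^2\le6L/M,\qquad s_t^\pi(x)\le2\hat s_t^\pi(x)+8/M.\tag{4.8}
$$
For fixed $x$ and $\pi$, the vector $\hat p^\pi(x)$ is an average of $MJ$ independent vectors of norm $\sqrt L$. Its expected distance from $p^\pi(x)$ is at most $\sqrt{L/(MJ)}$. By Lemma 2.6, the distance exceeds $(1+\sqrt{2J})\sqrt{L/(MJ)}$, which is at most $\sqrt{6L/M}$, with probability at most $e^{-J}$. By the multiplicative Chernoff bound, the second inequality in (4.8) fails for a given $t$ with probability at most $e^{-J}$.

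Fubini's theorem and Markov's inequality now show that
$$
P_i(x\text{ is not regular})\le M^{-6}\quad\text{for all }i,\tag{4.9}
$$
except with probability $nM^6(H+2)|\Pi|e^{-J}$.

**Step 2 (exploration distributions).** Let $\mathcal U=\{1,\frac12,\dots,\frac1M\}$. For $u\in\mathcal U$, let $\tau_u^\pi$ be the stopping time (3.1) for $\pi$. Draw another $MJ$ full samples. For each pair $(i,u)$, Lemma 4.3 below supplies a distribution $\mu=\mu_{i,u}$ on $\Pi'$ such that, for all $\pi\in\Pi'$,
$$
\mathbb E_X\frac1{M^{-1}+c^\pi(X)}\le\Lambda:=6+4\log(1+M),\qquad c^\pi(x):=\mu\{\pi':\tau_u^{\pi'}(x)\ge\tau_u^\pi(x)\}.\tag{4.10}
$$
The total failure probability is at most $n|\mathcal U||\Pi|e^{-J}$.

From now on, we condition on samples for which (4.9) and (4.10) hold. Steps 3–5 describe one *run*, which will be repeated $J$ times. We analyze a fixed $\pi\in\Pi'$. The same data serve every $\pi$.

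**Step 3 (reduction to single arms).** Draw $M$ full samples, and let $\widetilde P=\bigotimes_i\widetilde P_i$ be the product of their marginal empirical laws. Define
$$
\psi_i(x)=\widetilde P_{-i}R^\pi(x,\cdot),\qquad V_1=\sum_iP_i\psi_i-(n-1)\widetilde PR^\pi .
$$
Write $R^\pi=\sum_SR_S$ as in Lemma 2.5. Then $P_i\psi_i=\sum_{S\not\ni i}\widetilde PR_S$, so $V_1=\sum_S(1-|S|)\widetilde PR_S$. Since $(j-1)^2\le M^{j-2}$ for $j\ge2$,
$$
\mathbb E(V_1-V(\pi))^2=\sum_{|S|\ge2}(|S|-1)^2M^{-|S|}\,\mathbb ER_S^2\le M^{-2}.\tag{4.11}
$$
It remains to estimate the means $P_i\psi_i$.

**Step 4 (splitting each mean).** Fix $i$ and write $T=T^\pi(x,\cdot)$. For $u\in\mathcal U$, set
$$
g_u(x)=\widetilde P_{-i}\big[R^\pi(x,\cdot)\,\mathbf 1\{u\le\hat s^\pi_T(x)<2u\}\big]\in[0,1].
$$
The indicator forces $T\le\tau_u^\pi$, so $g_u$ is known at $\tau_u^\pi$.

For regular $x$, apply (4.8) at the first $t$ with $\hat s_t^\pi<2u$. It shows that the event $\{\hat s^\pi_T<2u\}$ has $P_{-i}$-probability at most $4u+8/M\le12u$. By Lemma 2.5, its $\widetilde P_{-i}$-probability has second moment at most $(12u)^2+12u/M\le156u^2$. This empirical probability dominates $g_u(x)$. For $u=1/M$, it also dominates the nonnegative remainder $\psi_i-\sum_ug_u$. Thus, for regular $x$,
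$$
\mathbb Eg_u(x)^2\le156u^2,\qquad\mathbb E\Big(\psi_i(x)-\sum_ug_u(x)\Big)^2\le\frac{156}{M^2}.\tag{4.12}
$$

Distribute $g_u$ among the exploration policies by setting
$$
g_{u,\pi'}(x)=g_u(x)\,\frac{\mathbf 1\{\tau_u^{\pi'}(x)\ge\tau_u^\pi(x)\}}{M^{-1}+c^\pi(x)}\in[0,M].
$$
Both $g_u$ and $c^\pi$ are known at $\tau_u^\pi$, so $g_{u,\pi'}$ is known at $\tau_u^{\pi'}$. Neither $\mu$ nor $c^\pi$ depends on $\widetilde P$. Hence (4.9), (4.10) and (4.12) give
$$
\sum_{\pi'}\mu(\pi')\,\mathbb Eg_{u,\pi'}(X)^2\le\mathbb E\frac{g_u(X)^2}{M^{-1}+c^\pi(X)}\le156u^2\Lambda+M^{-5}\le Cu^2\Lambda.\tag{4.13}
$$

Let $\theta_{i,u}=\sum_{\pi'}\mu(\pi')P_ig_{u,\pi'}$. By (4.10),
$$0\le P_ig_u-\theta_{i,u}=P_i\Big[\frac{M^{-1}g_u}{M^{-1}+c^\pi}\Big]\le\frac\Lambda M.$$
Together with (4.9) and (4.12), this yields
$$
\mathbb E\Big(P_i\psi_i-\sum_u\theta_{i,u}\Big)^2\le\frac{C\log^4M}{M^2}.\tag{4.14}
$$

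**Step 5 (estimating the pieces).** Draw $2M$ full samples for training. Take the $x^k$ from the first half and the $z^b$ from the second. For each $(i,u,\pi')$, apply Theorem 4.1 to $T^{\pi'}$ and $g_{u,\pi'}$. Its hypothesis holds by (4.9). Denote the resulting functions by $F_{u,\pi'}$ and $D_{u,\pi'}$.

For each $(i,u)$, play $m=\lceil M^2/(n|\mathcal U|)\rceil$ episodes with independent policies $\pi'\sim\mu_{i,u}$. Let $\overline F_{i,u}$ be the average of the observed values of $F_{u,\pi'}$.

Finally, draw $2M$ further full samples and split them in the same way into $\tilde x^a$ and $\tilde z^b$. Compute, by simulating the policies on all pairs,
$$
\overline D_{i,u}=\frac1{M^2}\sum_{a,b=1}^M\sum_{\pi'}\mu(\pi')\,D_{u,\pi'}(\tilde x^a,\tilde z^b).
$$
The output of the run is
$$
\widetilde V(\pi)=\sum_{i,u}\big(\overline F_{i,u}-\overline D_{i,u}\big)-(n-1)\widetilde PR^\pi.\tag{4.15}
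$$

Let $\mathbb E'$ denote expectation given $\widetilde P$ and the training samples. Since $F-D=g$, we have $\mathbb E'[\overline F_{i,u}-\overline D_{i,u}]=\theta_{i,u}$. The $\overline F_{i,u}$ are conditionally independent, so (4.2) and (4.13) give
$$
\mathbb E\Big(\sum_{i,u}(\overline F_{i,u}-\mathbb E'\overline F_{i,u})\Big)^2\le\frac{Cn|\mathcal U|L^3\Lambda}{m}\le\frac{Cn^2L^3\log^3M}{M^2}.\tag{4.16}
$$

By Lemma 2.5 with two variables, the average of any function $D$ over the $M^2$ pairs has variance at most
$$\frac{\mathbb E(\mathbb E_XD)^2+\mathbb E(\mathbb E_ZD)^2}{M}+\frac{\mathbb ED^2}{M^2}.$$
Jensen's inequality in $\pi'$, Theorem 4.1 and (4.13) therefore give
$$
\mathbb E\big(\overline D_{i,u}-\mathbb E'\overline D_{i,u}\big)^2\le\frac{CL^5\log^2M}{M^2}.\tag{4.17}
$$
Add (4.11), (4.14), (4.16) and (4.17) using the triangle inequality for root mean squares. We obtain
$$
\big(\mathbb E(\widetilde V(\pi)-V(\pi))^2\big)^{1/2}\le \frac{CnL^{5/2}\log^2M}{M} .
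$$

**Step 6 (amplification).** For $C_0$ large enough, each run has error at most $\varepsilon_M$ with probability at least $3/4$. The runs are independent given Steps 1 and 2. Let $\widehat V(\pi)$ be their median. By Hoeffding's inequality, its error exceeds $\varepsilon_M$ with probability at most $e^{-J/8}$. After a union bound over $\pi$, the failure probabilities of all steps sum to at most $\delta$.

The procedure draws $2MJ+5MJ$ full samples. Each run also plays $n|\mathcal U|m\in[M^2,M^2+nM]$ episodes from $\Pi'$. ∎

It remains to construct the distributions in Step 2. The lemma combines the low-variance exploration of [6] with the harmonic bound for ordered feedback, a case of the graph bounds in [2].

**Lemma 4.3.** Let $\tau^\pi$, $\pi\in\Pi'$, be measurable real functions, and put $c_\mu^\pi(x)=\mu\{\pi':\tau^{\pi'}(x)\ge\tau^\pi(x)\}$. Let $J\ge\log|\Pi|$. From $MJ$ independent copies of $X$, one can compute a distribution $\mu$ on $\Pi'$ such that, with probability at least $1-|\Pi|e^{-J}$,
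$$\max_{\pi\in\Pi'}\mathbb E_X\frac1{M^{-1}+c_\mu^\pi(X)}\le6+4\log(1+M).$$

*Proof.* Let $\mu_1$ be uniform. On the $k$-th sample $x^k$, set
$$a_k(\pi)=\frac1{1+Mc^\pi_{\mu_k}(x^k)},\qquad\mu_{k+1}(\pi)\propto\mu_k(\pi)(1+a_k(\pi)).$$
Ordering the policies by $\tau^\pi(x^k)$ shows that $\mu_k\{\pi:c^\pi_{\mu_k}(x^k)\le v\}\le v$ for all $v\ge0$. Hence
$$\sum_\pi\mu_k(\pi)a_k(\pi)\le\int_0^1\frac{dv}{1+Mv}=\frac{\log(1+M)}M.$$
Since $\mu_{MJ+1}(\pi)\le1$ and $\log(1+a)\ge a/2$ on $[0,1]$,
$$\sum_ka_k(\pi)\le2\log|\Pi|+2J\log(1+M).$$

Let $\bar a_k(\pi)$ be the conditional mean of $a_k(\pi)$ given the earlier samples. Because $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp\sum_{k\le j}(\frac12\bar a_k(\pi)-a_k(\pi))$ is a supermartingale. Thus, with the stated probability, every $\pi$ satisfies
$$\sum_k\bar a_k(\pi)\le2\sum_ka_k(\pi)+2J\le J\big(6+4\log(1+M)\big).$$
Take $\mu=\frac1{MJ}\sum_k\mu_k$. By convexity, the expectation in the statement is at most $\frac1J\sum_k\bar a_k(\pi)$. ∎

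### 4.3 Regret Bound

**Theorem 4.4 (Agnostic regret).** Let Assumptions 2.2 and 2.3 hold. For every finite class $\Pi$ and every $K\ge2$, there is a learner, not depending on $P$, such that
$$
\operatorname{Reg}(K)\le C\,n\sqrt{K\log(nHK|\Pi|)}\;\log^{5/2}(2H)\,\log^2(2K).
$$

*Proof.* Take $\delta=K^{-2}$ and $J=\lceil C_0\log(4nHK^3|\Pi|)\rceil$. Start with $\Pi'=\Pi$. For $M=4,8,16,\dots$, apply Theorem 4.2 and then delete every policy with $\widehat V(\pi)<\max_{\Pi'}\widehat V-2\varepsilon_M$. Stop after $K$ episodes.

A phase with $M\ge8$ starts only if $J(M/2)^2\le K$. In particular, $M\le4K$, so $J$ meets the requirement of Theorem 4.2. The probability that some completed phase fails is at most $K\delta$, which contributes at most $1$ to the regret.

If no phase fails, a maximizer of $V$ over $\Pi$ is never deleted. Every policy that survives phase $M$ is then within $4\varepsilon_M$ of it. Consequently, a phase with $M\ge8$ costs at most
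$$
8nMJ+4JM^2\varepsilon_{M/2}\le CnJML^{5/2}\log^2M .
$$
Summing over $M\le2\sqrt{K/J}$ gives $Cn\sqrt{JK}\,L^{5/2}\log^2(2K)$. The first phase costs at most $\min\{K,CnJ\}\le\sqrt{CnJK}$. ∎

## 5. Finite-Horizon and Discounted Bandits

### 5.1 Verification of the assumptions

Let the arms be independent processes of states and rewards, with rewards in $[0,1]$. In the *finite-horizon* model, an episode consists of $H$ pulls. In the *discounted* model of [8, 9], each pull ends the episode with probability $1-\beta$, independently of everything else.

**Theorem 5.1.** For every finite policy class $\Pi$, regret in total reward
$$
\widetilde O\big(Hn\sqrt{K\log(2|\Pi|)}\big)\qquad\text{and}\qquad\widetilde O\Big(\frac{n}{1-\beta}\sqrt{K\log(2|\Pi|)}\Big)
$$
is attainable in the finite-horizon and discounted models, respectively. Here $\widetilde O$ hides only logarithms of $n$, $K$, and $H$ or $1/(1-\beta)$.

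*Proof.* In the finite-horizon model, take the return to be the total reward divided by $H$. Pulling one arm $H$ times is a probing policy, so Theorem 4.4 applies.

In the discounted model, attach to each pull of each arm an independent flag that is raised with probability $1-\beta$. Store the flag in the symbol, and replace all symbols after an arm's first raised flag by a blank. The episode ends at the first flagged pull. The reward of that pull has mean $1-\beta$ times the expected total reward.

Use this reward as the return, and assign return zero if no flag appears within $H=\lceil\log K/(1-\beta)\rceil$ pulls. The truncation lowers each normalized value by at most $\beta^H\le1/K$. Pulling only arm $i$ determines its modified path, so Theorem 4.4 applies again. ∎

For example, $\Pi$ may consist of the index policies given by a neural network with $W$ parameters of $b$ bits each. Then $\log|\Pi|\le bW$, and the guarantee holds whether or not the network can represent the Gittins index.

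### 5.2 Lower bound

**Proposition 5.2.** Let $n\ge4$, $d\ge1$ and $K\ge n^2d$. In the model with one pull per episode, there is a class $\Pi$ with $\log|\Pi|\le10nd\log(en)$ such that every learner has regret at least $n\sqrt{dK}/800$ for some product law. This is $\Omega(\sqrt{nK\log|\Pi|/\log n})$.

*Proof.* Let each $\xi_{i,0}$ be uniform on $[nd]$, and call a pair in $[n]\times[nd]$ a *cell*. Before learning starts, declare each cell good independently with probability $1/n$. Pulling arm $i$ pays a bit of mean $\frac12+\Delta$ if the cell $(i,\xi_{i,0})$ is good, and of mean $\frac12$ otherwise. Here $\Delta=\frac1{70}\sqrt{n^2d/K}$.

For every set of at most $10nd$ cells, let $\Pi$ contain the policy that pulls the first arm showing a cell of that set, or arm 1 if there is none. This gives the stated bound on $\log|\Pi|$. There are more than $10nd$ good cells with probability at most $1/10$. Hence
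$$\mathbb E\max_\Pi V\ge\tfrac12+\big(1-e^{-1}-\tfrac1{10}\big)\Delta\ge\tfrac12+0.53\Delta .$$

Let $N_c$ count the pulls of cell $c$, and let $\mathbb E_{c,1}$ and $\mathbb E_{c,0}$ condition on $c$ being good and bad. The count is at most the number of appearances of $c$, so its second moment is at most $2(K/nd)^2$ under both laws. By the chain rule, the relative entropy of the bad law of the interaction with respect to the good one is at most $4\Delta^2\mathbb E_{c,0}N_c$. Relative entropy dominates $\int(\sqrt{dP_1}-\sqrt{dP_0})^2$, so Cauchy–Schwarz gives
$$\mathbb E_{c,1}N_c\le\mathbb E_{c,0}N_c+\frac{6\Delta K}{nd}\sqrt{\mathbb E_{c,0}N_c}.$$
Also, $\sum_c\mathbb E_{c,0}N_c\le K/(1-1/n)\le4K/3$. The expected number of good pulls is therefore
$$\frac1n\sum_c\mathbb E_{c,1}N_c\le\frac K3+7\Delta K\sqrt{\frac K{n^2d}}\le0.44K.$$
The average regret is at least $0.09\Delta K\ge n\sqrt{dK}/800$. ∎

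The same bound, multiplied by $H/2$, holds for total reward at every even horizon $H$. Let each arm pay and reveal nothing during its first $H/2$ pulls, and pay its bit on every later pull. An episode then reaches at most one bit. We do not know whether the optimal dependence on the number of arms is $\sqrt n$.

## 6. Bandit Processes with Dependent Arms

We now remain in the discounted model but allow an arbitrary joint law for the arms. Episodes are still i.i.d. Values and regret are multiplied by $1-\beta$, so that values lie in $[0,1]$.

**Theorem 6.1.**

1. Let $n\ge18$, $k=\lfloor\sqrt{n-2}/4\rfloor$ and $\beta=1-1/(4k)$. There is a class with $\log|\Pi|\le k\log n$ such that, for every $K\le4^k/100$, every learner has regret at least $K/100$ for some joint law.
2. Let $\beta\ge\frac12$, $\varepsilon,\delta\in(0,1)$ and $\ell=\log(8/\varepsilon)$. For every finite class $\Pi$ and every joint law, a policy within $\varepsilon$ of the best in $\Pi$ can be found with probability at least $1-\delta$ from
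$$C\varepsilon^{-2}\ell^2e^{4\sqrt{n\ell}}\log(2|\Pi|/\delta)$$
episodes.

*Proof.* **Step 1 (construction).** The first $n-2$ arms pay nothing, and each reveals an independent uniform bit on its first pull. The other two arms are labelled $0$ and $1$ and reveal only their rewards. For a hidden bit $b$, the arm labelled $b$ pays $1$ on every pull after its first $4k$ pulls. All other rewards are zero.

For a $k$-subset $S$ of the first $n-2$ arms, let $b$ under $P_S$ be the parity of the bits in $S$. Under $P_0$, let $b$ be uniform and independent of the bits. The policy $\pi_S$ reads the bits in $S$ and then keeps pulling the arm labelled by their parity. Let $\Pi=\{\pi_S\}$.

Under $P_S$, the policy $\pi_S$ has value $\beta^{5k}$. Under $P_0$, the first labelled arm to receive $4k+1$ pulls is independent of $b$. If it is the wrong arm, the first $8k$ pulls pay nothing. Every policy therefore has value at most $\frac12\beta^{4k}+\frac12\beta^{8k}$ under $P_0$. The gap between the two values is at least
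$$\beta^{4k}\big(\beta^k-\tfrac12-\tfrac12\beta^{4k}\big)\ge\big(\tfrac34\big)^4\big(\tfrac14-\tfrac1{2e}\big)>0.02 .$$

**Step 2 (indistinguishability).** Under $P_S$, any collection of the bits and $b$ that omits a member of $S$ is uniform. The interaction thus has the same law under $P_S$ and $P_0$ until one episode pulls every arm in $S$.

The length $N$ of an episode is geometric with mean $4k$, so $\mathbb E\binom Nk=\beta^{k-1}(4k)^k$. Averaged over $S$, the $P_0$-probability that some episode pulls all of $S$ is at most
$$K(4k)^k\Big/\binom{n-2}k\le K\Big(\frac{4k^2}{n-2}\Big)^k\le K4^{-k}\le0.01.$$
For some $S$, the two laws are therefore within total variation distance $0.01$. The learner's total value is the expected sum of the last rewards of the episodes, and this sum lies in $[0,K]$. The regret under $P_S$ is at least $0.02K-0.01K$, which proves (1).

**Step 3 (upper bound).** Put $h=1/(1-\beta)$, $\lambda=\sqrt{n/\ell}$ and $\vartheta=e^{-\lambda/h}$. In each episode, draw independent integers $B_i\ge0$ with $\mathbb P(B_i\ge j)=\vartheta^j$, and try to pull each arm $i$ exactly $B_i$ times.

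Fix $\pi$ and consider its unterminated run on the paths of this episode. Let $r_t$ be its $t$-th reward, and let $t_1,\dots,t_n$ be its pull counts after $t$ pulls. Let $E_t$ be the event that $B_i\ge t_i$ for all $i$ and that the episode survives all $\sum_iB_i$ pulls. By simulating $\pi$ on the observed prefixes, the learner can decide whether $E_t$ holds and, if so, find $r_t$. Given the paths, $E_t$ has probability
$$a_t=\prod_i\sum_{j\ge t_i}(1-\vartheta)(\vartheta\beta)^j=\Big(\frac{1-\vartheta}{1-\vartheta\beta}\Big)^n(\vartheta\beta)^t .$$
Since $(1-\vartheta\beta)/(1-\vartheta)\le1+1/\lambda$, we have $a_t\ge\beta^te^{-2\sqrt{n\ell}}$ for $t\le h\ell$. The statistic
$$(1-\beta)\sum_{1\le t\le h\ell}\beta^{t-1}r_t\,\mathbf 1_{E_t}/a_t$$
therefore lies in $[0,2\ell e^{2\sqrt{n\ell}}]$. Its mean is within $\beta^{\lfloor h\ell\rfloor}\le\varepsilon/4$ of $V(\pi)$. With the stated number of episodes, Hoeffding's inequality and a union bound estimate all these means to within $\varepsilon/4$. An empirical maximizer proves (2). ∎

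## 7. Algorithm

For reference, we collect the learner of Theorem 4.4. It starts from $\Pi'=\Pi$ and repeats the following for $M=4,8,16,\dots$ until $K$ episodes have been played.

1. Draw $MJ$ full samples and form the stopping times $\tau_u^\pi$ of (3.1).
2. Draw $MJ$ more and compute the distributions $\mu_{i,u}$ by Lemma 4.3.
3. Perform $J$ independent runs. In each run:
   - form $\widetilde P$ from $M$ full samples;
   - train the control variates by (4.1) on $2M$ full samples;
   - play $m$ episodes from each $\mu_{i,u}$;
   - compute the corrections $\overline D_{i,u}$ from $2M$ full samples and evaluate (4.15).
4. For each policy, take the median over the runs. Delete the policies that fall more than $2\varepsilon_M$ below the largest median.

A phase costs about $nMJ$ probing episodes, whose returns may be poor, and about $M^2J$ episodes of policies already known to be within $\widetilde O(n/M)$ of the best. Theorem 4.1 is what makes these two costs comparable. The computation enumerates $\Pi$ and integrates against product empirical measures, so we do not claim polynomial running time.

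## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[2] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

[3] A. Atsidakou, C. Caramanis, E. Gergatsouli, O. Papadigenopoulos, and C. Tzamos. Contextual Pandora's box. *AAAI*, 2024.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[5] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

[6] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

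[8] N. Gast, B. Gaujal, and K. Khun. Learning algorithms for Markovian bandits: Is posterior sampling more scalable than optimism? arXiv:2106.08771.

[9] J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B*, 1979.

[10] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

[11] A. Gupta, H. Jiang, Z. Scully, and S. Singla. The Markovian price of information. arXiv:1902.07856.

[12] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

[13] M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[14] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

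[15] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[16] J. Liu, Z. Chen, K. Wang, H. Luo, and L. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. *NeurIPS*, 2025.

[17] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[18] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[19] J. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 1992.

[20] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
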